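\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ZD}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Approximation of the steering control for systems with persistent memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the wave equation, much is known about which numerical schemes are controllable uniformly in the mesh and about how fast their controls converge.

We transfer such results to systems with persistent memory of Maxwell-Boltzmann type, with a scalar convolution kernel of class $H^2$, in any space dimension. Any nonnegative selfadjoint discretization in space is allowed. Time is either continuous or discretized by the leapfrog scheme, with a small step $\tau$ satisfying the stability condition and with the trapezoidal rule for the memory.

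We construct a formula which turns finitely many steering controls of the scheme without memory into an exact steering control of the scheme with memory, at the price of an arbitrarily small increase of the control time. Up to such an increase, one scheme is uniformly controllable if and only if the other is. The controls given by the formula inherit the error estimates of the memoryless controls, with an additional term $O(\tau^s)$ if the latter approximate compactly supported controls of class $H^s$, $1\le s\le2$. An example shows that the rectangle rule can destroy uniform controllability.
\end{abstract}

\section{Introduction}

Our subject is the numerical approximation of the controls of the system
\begin{equation}\label{eq:system}
\begin{cases}
\displaystyle w''(t)+Aw(t)-Bf(t)+\int_{-T}^tM(t-s)\,[Aw(s)-Bf(s)]\ZD s=0\,,\\
w(-T)=0\,,\quad w'(-T)=0\,.
\end{cases}
\end{equation}
The control $f$ acts on $(-T,0)$ and must steer $(w(0),w'(0))$ to a prescribed target. The kernel $M\in H^2(0,T)$ is real, $A$ is a nonnegative selfadjoint operator in a real Hilbert space $H$, and $B$ is bounded from a real Hilbert space $U$ to the dual of the domain of a power of $A$. The main example is the viscoelastic equation $w''=\Delta w+M*\Delta w$ in a region $\Omega\subseteq\R^d$, with Dirichlet control on a part of the boundary. In this case $H=H^{-1}(\Omega)$.

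It is known that this equation inherits exact controllability from the wave equation \cite{Pbook,Psharp}. For the string, Pandolfi and Triulzi \cite{PT} proved that targets in $H^1_0\times L^2$ are reached by controls in $H^1_0$. Their motivation was that regularity of this kind is needed in convergence estimates for numerical algorithms. Here we obtain such estimates, and we decide which schemes of a large class are uniformly controllable.

A discretization in space just replaces $H$, $A$ and $B$ by other data of the same kind. To discretize time we fix $\tau>0$ and put $\TT=\tau\mathbb Z$,
\[
D_1y(t)=\frac{y(t+\tau)-y(t-\tau)}{2\tau}\,,\qquad
D_2y(t)=\frac{y(t+\tau)-2y(t)+y(t-\tau)}{\tau^2}\,.
\]
Integrals, convolutions and the $L^2$ norm $\|\cdot\|_\tau$ on $\TT$ are defined by $\int_\TT y=\tau\sum_{t\in\TT}y(t)$. Let $M_\tau(t)$ be equal to $M(t)$ for $t>0$, to $M(0)/2$ for $t=0$ and to $0$ for $t<0$. The leapfrog scheme, with the trapezoidal rule for the memory, is
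\begin{equation}\label{eq:scheme}
D_2w+(Aw-Bf)+M_\tau*(Aw-Bf)=0\,,\qquad w(t)=0\ \mbox{ for }t\le-T\,.
\end{equation}
\emph{We always assume the stability condition $\tau^2A\le4$.} We also admit the value $\tau=0$. Then $\TT=\R$, $D_1$ and $D_2$ are the first and second derivatives, and (\ref{eq:scheme}) is (\ref{eq:system}).

The \emph{state} of $w$ is the pair $(w(0),D_1w(0))$. The space $X$ of the targets has the norm
\[
\|(\xi,\eta)\|_X^2=\|\xi\|_H^2+\|\cA\xi\|_H^2+\|\eta\|_H^2\,,\qquad \cA=(A-\tau^2A^2/4)^{1/2}\,.
\]
When $A$ is unbounded, equations are understood after applying the spectral projections of $A$ on bounded sets, and the norm of a state is the supremum of the norms of its projections. This is the usual formulation as a moment problem.

A \emph{control on an open interval} is an element of $L^2(\TT;U)$ which vanishes outside that interval. The system with $M=0$ is called \emph{elastic}, and a \emph{free wave} is a solution of $D_2v+Av=0$ on $\TT$. If a control $g$ on a bounded interval is applied to the elastic system at rest, the solution eventually coincides with a free wave. We say that $g$ \emph{generates} this wave.

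In the first two theorems $0<T_0<T$, and \emph{the constants $C$ and $\tau_0>0$ depend only on $T_0$, $T$ and an upper bound for $\|M\|_{H^2(0,T)}$.}

\begin{theorem}\label{teo:formula}
There exist open intervals $W_0,\dots,W_n$ of length $T_0$ and, for $0\le\tau\le\tau_0$, linear operators $K_j^\tau$ from the controls on $W_j$ to the controls on $(-T,0)$, with $\|K^\tau_j\|\le C$. They act on the time variable only, they do not depend on $H$, $U$, $A$, $B$, and they have the following properties.
\begin{enumerate}
\item Let $z\in X$, and let $g_j$ be a control on $W_j$ which generates the free wave with state $z_j$. The solution of (\ref{eq:scheme}) with $f=\sum_jK^\tau_jg_j$ satisfies
\[
\|(w(0),D_1w(0))-z\|_X\le C\sum_j\|z_j-z\|_X\,.
\]
In particular, $f$ steers (\ref{eq:scheme}) exactly to $z$ if $z_j=z$ for every $j$.
\item Let $1\le s\le2$, let $g_j\in H^s(\R;U)$ vanish outside $W_j$, and let $f=\sum_jK_j^0g_j$. Then $f\in H^s(-T,0;U)\cap H^1_0(-T,0;U)$, and for any controls $g^\tau_j\in L^2(\TT;U)$ on $W_j$ we have
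\[
\Big\|\sum_jK_j^\tau g_j^\tau-f\Big\|_\tau\le C\sum_j\Big(\|g_j^\tau-g_j\|_\tau+\tau^s\|g_j\|_{H^s}\Big)\,.
\]
\end{enumerate}
\end{theorem}

To use the theorem, take for $g_j$ elastic controls of the continuous system and for $g_j^\tau$ elastic controls of a discretization, for a given target and for its discrete version. By statement~1, $f$ steers the continuous system with memory and $\sum_jK^\tau_jg_j^\tau$ steers the discrete one. Statement~2 bounds the distance of these controls. When $\tau=0$ the bound $\|K^0_j\|\le C$ suffices, and every order of convergence is inherited.

The \emph{cost} $\cC_M(T)\in[0,+\infty]$ is the least constant such that every $z\in X$ is reached in (\ref{eq:scheme}) by a control on $(-T,0)$ with $\|f\|_\tau\le\cC_M(T)\|z\|_X$. A family of schemes is \emph{uniformly controllable} in time $T$ when its costs are bounded.

\begin{theorem}\label{teo:cost}
For $0\le\tau\le\tau_0$ and all $H$, $U$, $A$, $B$ as above,
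\[
\cC_M(T)\le C\,\cC_0(T_0)\,,\qquad \cC_0(T)\le C\,\cC_M(T_0)\,.
\]
Hence, for a family of schemes (\ref{eq:scheme}) whose time step is zero or tends to zero, the infimum of the times in which the costs are eventually bounded does not depend on the kernel $M\in H^2_{\rm loc}[0,+\infty)$.
\end{theorem}

Finally we consider the string studied in \cite{PT}:
\begin{equation}\label{eq:string}
w''=w_{xx}+M*w_{xx}\,,\quad 0<x<\pi\,,\qquad w(0,t)=f(t)\,,\quad w(\pi,t)=0\,.
\end{equation}
We replace $w_{xx}$ by the second difference on the grid $x_i=ih$, $h=\pi/N$, and we use (\ref{eq:scheme}) with $\tau=h$. The norm of $H$ is $|\cA^{-1}\cdot|_h$, where $|y|_h^2=h\sum_{0<i<N}y(x_i)^2$. Thus $X$ is a discrete version of $L^2\times H^{-1}$.

\begin{theorem}\label{teo:string}
Let $M\in H^2(0,T)$.
\begin{enumerate}
\item If $T>2\pi$, the cost of this scheme is bounded as $h\to0$. No filtering is needed.
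\item Let $T>2\pi$ and $s\in\{1,2\}$. Let $(\xi,\eta)\in H^1_0\times L^2$ if $s=1$, and $(\xi,\eta)\in(H^2\cap H^1_0)\times H^1_0$ if $s=2$. There are a control $f\in H^1_0(-T,0)$ which steers (\ref{eq:string}) to $(\xi,\eta)$ and, for small $h$, controls $f_h$ which steer the scheme to $\big(\xi(x_i),\frac1{2h}\int_{x_i-h}^{x_i+h}\eta\big)$, such that
\[
\|f_h-f\|_h\le Ch^s\big(\|\xi\|_{H^s}+\|\eta\|_{H^{s-1}}\big)\,.
\]
\item Let $M(0)<0$ and use the rectangle rule instead, i.e.\ put $M_\tau(0)=M(0)$. Then, whatever $T$ is, the cost grows faster than every power of $1/h$.
\end{enumerate}
\end{theorem}

Sections \ref{sec:formula}, \ref{sec:cost} and \ref{sec:string} contain the three proofs.

Some comments on earlier work are in order. In the elastic case, the passage from regularity of the control to rates of convergence is developed by Ervedoza and Zuazua \cite{EZsmooth,EZbook}. Other convergent algorithms are in \cite{BFMO,CMT}, and Theorem~\ref{teo:formula} with $\tau=0$ can be applied to their output. For the string with finite differences in space and $\tau=0$, Infante and Zuazua \cite{IZ} proved that the elastic cost is unbounded for every $T$, and that it is bounded on the spectral subspace $h^2A\le c<4$ when $T$ exceeds a time $T(c)$. Taking for $H$ the whole space or this subspace, Theorem~\ref{teo:cost} gives both statements for every kernel in our class, with the same $T(c)$. The results of \cite{Z2d} on the square are transferred in the same way. The elastic string with $\tau=h$ is studied in \cite{NZ}.

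For systems with memory, the theorem of \cite{PT} is extended in \cite{Psmooth} to several dimensions and to controls in $H^2_0$. Observability of some particular discretizations is studied by Xu \cite{Xu1,Xu2}. We know of no earlier comparison which holds for general schemes. As explained in the survey \cite{Psurvey}, controllability is usually lifted from the wave equation either by assuming that the kernel is small or by a compactness argument in the state space, which does not by itself give constants independent of the mesh.

Our proof borrows three ideas. The change of frequency in Lemma~\ref{lem:W} is a form of the subordination principle \cite[Ch.~4]{Pruss}. The construction of controls from those of the wave equation by a transformation in time is the control transmutation method \cite{Miller}, used in \cite{EZtrans} for conservative time-discrete systems. The use of small translations in Lemma~\ref{lem:L} recalls Haraux's argument \cite{Haraux}. Subordination alone lets us prescribe the displacement but not the velocity. The main point of the paper is the decomposition (\ref{eq:partition}) of the Dirac mass, which gives both, uniformly in $\tau$.

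\section{\label{sec:formula}The proof of Theorem~\ref{teo:formula}}

Equalities between states are checked after a spectral projection, so in the computations we may regard $A$ and $B$ as bounded. The number $\tau_0\le1$ will be decreased finitely many times.

When $\tau>0$ we identify a function $y$ on $\TT$ with the measure $\tau\sum_ty(t)\delta_t$ on $\R$. So the Dirac mass $\delta$, the pairing $\langle\cdot,\cdot\rangle$, the Laplace transform and the Fourier transform $\hat y(\omega)=\langle y,e^{-i\omega t}\rangle$ have their usual meaning for every $\tau\ge0$. We write $\check y(t)=y(-t)$. The open $\epsilon$-neighborhood of an interval $I$ is $I^\epsilon$, and ``supported in $I$'' refers to the closure of $I$. The symbols of $D_1$ and $D_2$ are
\[
d_1(\lambda)=\frac{\sinh\tau\lambda}{\tau}\,,\qquad d_2(\lambda)=\frac4{\tau^2}\sinh^2\frac{\tau\lambda}2\,,
\]
and we put $\varpi(\omega)=|d_1(i\omega)|$. For $\tau=0$ such expressions stand for their limits.

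For a real distribution $\rho$ on $\TT$ let $\|\rho\|_*=\sup|\hat\rho|$. This is the norm of the convolution with $\rho$ in $L^2(\TT;U)$. We call a family $\{\rho^\tau\}_{0\le\tau\le\tau_0}$ \emph{consistent} when
\[
\|\rho^\tau\|_*\le C\,,\qquad|\widehat{\rho^\tau}(\omega)-\widehat{\rho^0}(\omega)|\le C\tau^2(1+\omega^2)\quad(\omega\in\R)\,.
\]
The index $\tau$ is usually omitted. We shall often use the following \emph{cutoff property}: multiplication by a fixed $\chi\in C_c^\infty(\R)$ preserves consistency, and it preserves the bounds $|\hat\rho|\le C(1+\varpi)^k$, $k=0,\pm1$, up to a change of $C$. This follows from $2\pi\widehat{\chi\rho}=\hat\chi*\hat\rho$ and $|\varpi(\omega)-\varpi(\omega')|\le|\omega-\omega'|$.

We denote by $Py$ the restriction to $\TT$ of the convolution of $y$ with $\varphi(t)=\tau^{-1}(1-|t|/\tau)_+$. For $\tau=0$, $P$ is the identity.

The spectral values of $A$ have the form $-d_2(i\omega)$ with $0\le\omega\le\pi/\tau$, and the corresponding value of $\cA$ is $\varpi(\omega)$. Let $S(t)$, $t\in\TT$, be the function of $A$ given by $\sin(\omega t)/\varpi(\omega)$. Let $S_+=S$ for $t>0$ and $S_+=0$ for $t\le0$. Then
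\[
(D_2+A)S=0\,,\qquad(D_2+A)S_+=\delta\,,\qquad S=S_+-\check S_+\,.
\]
The elastic solution with control $g$ is $S_+*Bg$, and $g$ generates the free wave $S*Bg$. The free wave with state $z=(\xi,\eta)$ is $v=(D_1S)\xi+S\eta$, where $D_1S$ is given by $\cos\omega t$. Since $|\sin\omega t|\le|t|\varpi(\omega)$ on $\TT$, we have
\begin{equation}\label{eq:group}
\|(v(t),D_1v(t))\|_X\le C(1+|t|)\|z\|_X\,.
\end{equation}

\subsection{The reduction to the elastic system}

\begin{lemma}\label{lem:W}
There exist consistent families $a$, supported in $[0,T+2]$, and $\nu$, supported in $[-\tau,T+2]$, which do not depend on $H$, $U$, $A$, $B$ and have the following properties. Put
\begin{equation}\label{eq:W}
\Lambda y=D_1y+\nu*y\,,\qquad(\cW q)(t)=\sum_{k\ge0}\frac{t^k}{k!}\,(a^{*k}*q)(t)\,.
\end{equation}
For $0<T'\le T$, the operator $\cW$, followed by restriction to $t<0$, is an isomorphism of the space of the controls on $(-T',0)$, and $\|\cW\|+\|\cW^{-1}\|\le C$. The control $f=\cW q$ steers (\ref{eq:scheme}) to
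\begin{equation}\label{eq:reduced}
\big(u(0),(\Lambda u)(0)\big)\,,\qquad u=S_+*Bq\,.
\end{equation}
\end{lemma}

We first find a change of frequency which removes the memory, and then we read it in the time domain.

\paragraph{Step 1: the change of frequency}
The values of $M$ for $t>T$ do not affect the state. We extend $M$, with comparable $H^2$ norm, so that it vanishes for $t\ge T+1$. Let $\mu=M'(0)\delta+M''(t)\ZD t$, a finite measure on $[0,+\infty)$, and fix $R\ge|M(0)|+\|\mu\|$. The weight $1/2$ in the definition of $M_\tau$ gives
\[
D_2M_\tau=M(0)D_1\delta+P\mu\,.
\]
So the Laplace transform $m$ of $M_\tau$ satisfies
\begin{equation}\label{eq:m}
d_2(\lambda)m(\lambda)=M(0)d_1(\lambda)+\tilde\mu(\lambda)\,,
\end{equation}
where $\tilde\mu(\lambda)$ is the integral, with respect to $\mu$, of the piecewise linear interpolant of $e^{-\lambda t}$. For $\re\lambda\ge0$ we have $|\tilde\mu|\le\|\mu\|$, and $\tilde\mu$ differs from its value for $\tau=0$ by at most $\tau^2|\lambda|^2\|\mu\|$.

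If $\re\lambda\ge\sigma_0\ge1$ then
\[
|d_1(\lambda)|\ge\sigma_0\,,\qquad|d_2(\lambda)|\ge\sigma_0^2\,,\qquad|\tau\coth\tau\lambda|\le\tau+1/\sigma_0\,.
\]
The last bound also holds for $d_1/d_2=\frac\tau2\coth\frac{\tau\lambda}2$. Hence $|m|\le1/2$ when $\sigma_0$ is large and $\tau_0$ is small. We look for $\beta=\beta(\lambda)$ such that
\begin{equation}\label{eq:beta}
d_2(\lambda)=(1+m(\lambda))\,d_2(\lambda+\beta)\,.
\end{equation}
We have $d_2(\lambda+\beta)=d_2(\lambda)+2d_1(\lambda)d_1(\beta)+\cosh(\tau\lambda)d_2(\beta)$. Using (\ref{eq:m}), equation (\ref{eq:beta}) becomes
\begin{equation}\label{eq:fixed}
\beta=\big[\beta-d_1(\beta)\big]-\frac{\tau\coth\tau\lambda}2\,d_2(\beta)-\frac{M(0)+\tilde\mu(\lambda)/d_1(\lambda)}{2(1+m(\lambda))}\,.
\end{equation}
The last term has modulus at most $R$. On the disc $|\beta|\le R+1$ the first two terms, and their derivatives in $\beta$, are as small as we wish if $\sigma_0$ is large and $\tau_0$ is small. We fix $\sigma_0$ and $\tau_0$ so that the right side is a contraction of this disc with constant $1/2$. Its fixed point $\beta(\lambda)$ is holomorphic in $\re\lambda>\sigma_0$, real on the real axis and, if $\tau>0$, periodic with period $2\pi i/\tau$.

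If $\tau|\lambda|\le1$, Taylor's formula shows that the right side of (\ref{eq:fixed}) differs from its value for $\tau=0$ by at most $C\tau^2|\lambda|^2$. Hence $|\beta^\tau(\lambda)-\beta^0(\lambda)|\le C\tau^2|\lambda|^2$. This inequality also holds if $\tau|\lambda|>1$, because $\beta$ is bounded.

By Cauchy's estimate, $|\beta'(\lambda)|\le1/2$ for $\re\lambda>\sigma_0+2(R+1)$. Put $\sigma=\sigma_0+3(R+1)+1$. For $\re\zeta>\sigma-1$ the map $\alpha\mapsto-\beta(\zeta+\alpha)$ is a contraction of the same disc. Its fixed point $\alpha(\zeta)$ is holomorphic, real on the real axis and periodic like $\beta$. The maps $\zeta\mapsto\zeta+\alpha(\zeta)$ and $\lambda\mapsto\lambda+\beta(\lambda)$ are inverse to each other for large real parts, and
\begin{equation}\label{eq:alpha}
d_2(\zeta+\alpha)=\big(1+m(\zeta+\alpha)\big)d_2(\zeta)\,,\qquad|\alpha^\tau(\zeta)-\alpha^0(\zeta)|\le C\tau^2|\zeta|^2\,.
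\end{equation}

\paragraph{Step 2: the transformation in time}
Let $a$ and $\nu$ be the distributions on $\TT$ whose Laplace transforms are $\alpha(\zeta)$ and
\[
d_1(\zeta+\alpha)-d_1(\zeta)=\cosh(\tau\zeta)\,d_1(\alpha)+\frac\tau2\sinh(\tau\zeta)\,d_2(\alpha)\,.
\]
They are supported in $[0,+\infty)$ and in $[-\tau,+\infty)$. The families $e^{-\sigma t}a$ and $e^{-\sigma t}\nu$ are consistent by (\ref{eq:alpha}).

Convolution with $a$ is causal and has norm at most $R+1$ in $e^{\sigma t}L^2(\TT)$. So the series $\cW y$ in (\ref{eq:W}) converges in $L^2_{\rm loc}(\TT)$ whenever $e^{-\sigma t}y$ is square integrable on every left half line. The operator $\cW$ is causal, $(\cW y)(0)=y(0)$, and
\[
\cW e^{\zeta t}=e^{(\zeta+\alpha(\zeta))t}\qquad(\re\zeta>\sigma)\,.
\]
By (\ref{eq:alpha}), these exponentials satisfy
\begin{equation}\label{eq:intertwine}
D_2\cW y=(\delta+M_\tau)*\cW D_2y\,,\qquad D_1\cW y=\cW\Lambda y\,.
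\end{equation}
The Laplace inversion formula extends (\ref{eq:intertwine}) to smooth compactly supported $y$. Causality and density extend it to every $y$ which vanishes near $-\infty$ and, if $\tau=0$, belongs to $H^2_{\rm loc}$. The same argument, on a vertical line far to the right, shows that the operator built from $\beta$ in place of $\alpha$ is the inverse of $\cW$. It is causal too, and the bounds on $\cW$ and $\cW^{-1}$ follow from the series.

Now let $q$ be a control on $(-T',0)$ and let $u=S_+*Bq$, so that $D_2u=Bq-Au$. By (\ref{eq:intertwine}), $w=\cW u$ solves (\ref{eq:scheme}) with $f=\cW q$, and its state is (\ref{eq:reduced}). Replacing $f$ by zero for $t\ge0$ does not change the state. When $\tau>0$ this uses $f(0)=q(0)=0$.

Finally we multiply $a$ and $\nu$ by a function in $C_c^\infty(-2,T+2)$ equal to $1$ on $[-1,T+1]$. This changes neither $\cW q$ on $t<0$ nor (\ref{eq:reduced}), and the new families are consistent by the cutoff property. Lemma~\ref{lem:W} is proved.

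\subsection{The solution of a convolution equation on an interval}

We must now correct the term $(\nu*u)(0)$ in (\ref{eq:reduced}). For this we introduce
\[
\check\Lambda y=-D_1y+\check\nu*y\,,\qquad Ly=\Lambda y-\check\Lambda y=2D_1y+(\nu-\check\nu)*y\,.
\]
In the next lemma $C$ and $\tau_0$ depend also on $I$ and $\epsilon$.

\begin{lemma}\label{lem:L}
Let $I$ be a bounded open interval and let $\epsilon>0$. For $0\le\tau\le\tau_0$ and every $\rho$ with $\|\rho\|_*<+\infty$ there exists $b$, supported in $I^\epsilon$, such that
\[
Lb=\rho\ \mbox{ on }I\,,\qquad\|b\|_*+\|D_1b\|_*\le C\|\rho\|_*\,.
\]
If $\rho$ is a consistent family, there is a consistent family of solutions supported in $I^\epsilon$ with $\|D_1b\|_*\le C$.
\end{lemma}

\paragraph{Step 1: right sides in $L^2(I)$}
Let $Y$ be the Hilbert space of the functions $b$ supported in $I^\epsilon$, with norm $(\|b\|_\tau^2+\|D_1b\|_\tau^2)^{1/2}$. We prove that $L:Y\to L^2(I\cap\TT)$ has a right inverse of norm at most $C$. Let $\psi\in L^2(\TT)$ vanish outside $I$, and let $N(\psi)$ be the norm of the functional $b\mapsto\langle\psi,Lb\rangle$ on $Y$. By duality it is sufficient to prove
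\begin{equation}\label{eq:apriori}
\|\psi\|_\tau\le CN(\psi)\,.
\end{equation}

We divide $I^{\epsilon/2}$ into $d$ intervals of equal length $\theta$. Here $d$ is independent of $\tau$ and so large that $4\theta(1+\|\nu-\check\nu\|_*)\le1$. We assume $\tau_0\le\min\{\theta,\epsilon/(8d)\}$ and choose $\ell\in\TT$ with $\epsilon/(8d)\le\ell\le\epsilon/(4d)$. The function
\[
\Psi(t)=\sum_{k=0}^{2d}p_k\,\psi(t-k\ell)
\]
vanishes outside $I^{\epsilon/2}$. We require that its integral on each of the $d$ intervals be zero. If $\tau>0$ we require this separately for the even and for the odd points of the grid. These are at most $2d$ linear conditions, so they have a solution with $\sum p_k^2=1$.

Let $b$ be the solution of $D_1b=\Psi$ which vanishes near $-\infty$. For $\tau>0$ it is $b(t)=2\tau\sum_{k\ge0}\Psi(t-\tau-2k\tau)$. By our conditions $b$ vanishes outside $I^{\epsilon/2}$, and $|b|\le2\int_{J\cap\TT}|\Psi|$ on each interval $J$ of the subdivision. Hence $\|b\|_\tau\le4\theta\|\Psi\|_\tau$ and
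\[
\langle\Psi,Lb\rangle=2\|\Psi\|_\tau^2+\langle\Psi,(\nu-\check\nu)*b\rangle\ge\|\Psi\|_\tau^2\,.
\]
On the other hand $L$ commutes with translations, and the functions $b(\cdot+k\ell)$ belong to $Y$ with norm at most $2\|\Psi\|_\tau$. So
\[
\langle\Psi,Lb\rangle=\sum_kp_k\langle\psi,Lb(\cdot+k\ell)\rangle\le2\sqrt{2d+1}\,N(\psi)\|\Psi\|_\tau\,.
\]
Thus $\|\Psi\|_\tau\le CN(\psi)$.

It remains to compare $\psi$ with $\Psi$. A progression $t+\ell\mathbb Z$ has at most $1+8d|I|/\epsilon$ points in $I$. The values of $\Psi$ on the progression are the coefficients of a product of two polynomials, one with coefficients $p_k$ and the other with the values of $\psi$ as coefficients. A product of nonzero polynomials is nonzero, and the degrees are bounded independently of $t$ and $\tau$. By compactness of the unit spheres in finite dimension,
\[
\sum_k|\psi(t+k\ell)|^2\le C\sum_k|\Psi(t+k\ell)|^2\,.
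\]
We integrate on $[0,\ell)\cap\TT$ and obtain $\|\psi\|_\tau\le C\|\Psi\|_\tau$. This proves (\ref{eq:apriori}).

\paragraph{Step 2: general right sides}
Let $\|\rho\|_*\le1$ and define $y$ by $\hat y=\hat\rho/(1+2d_1(i\omega))$. The number $d_1(i\omega)$ is imaginary and $\int_{|\omega|\le\pi/\tau}(1+\varpi)^{-2}\ZD\omega\le C$. So
\[
2D_1y=\rho-y\,,\qquad|\hat y|\le C(1+\varpi)^{-1}\,,\qquad\|y\|_\tau\le C\,.
\]
Take $\chi\in C_c^\infty(I^\epsilon)$ equal to $1$ on $I^{\epsilon/2}$. On $I$ we have
\[
\rho-L(\chi y)=y-(\nu-\check\nu)*(\chi y)\,.
\]
The right side is bounded in $L^2$, so by Step~1 it equals $Ly_1$ on $I$, with $\|y_1\|_Y\le C$. Then $b=\chi y+y_1$ is a solution. The required bounds hold for $\chi y$ by the cutoff property, and for $y_1$ because it has bounded support.

\paragraph{Step 3: consistency}
Let $\rho$ be consistent. By Step~2 there is $b^0$, supported in $I^{3\epsilon/4}$, such that $e=\rho^0-L^0b^0$ vanishes on $I^{\epsilon/2}$. We have $|\widehat{b^0}|\le C/(1+|\omega|)$ and $\|e\|_*\le C$.

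Let $\tau>0$ and $|\omega|\le\pi/\tau$. By Poisson's formula, $\widehat{Py}(\omega)$ is the average of the numbers $\hat y(\omega+2k\pi/\tau)$ with the weights $\hat\varphi(\omega+2k\pi/\tau)$. These weights are nonnegative, their sum is $1$, and $1-\hat\varphi(\omega)\le\tau^2\omega^2$. Therefore
\[
|\widehat{Pb^0}|\le\frac C{1+|\omega|}\,,\qquad|\widehat{Pb^0}-\widehat{b^0}|\le C\tau^2|\omega|\,,\qquad|\widehat{Pe}-\hat e|\le C\tau^2\omega^2\,.
\]
The symbol of $L^\tau$ is bounded by $C(1+|\omega|)$, and it differs from that of $L^0$ by at most $C\tau^2(1+|\omega|)^3$. It follows that
\[
r=\rho^\tau-L^\tau Pb^0-Pe\qquad\mbox{satisfies}\qquad|\hat r(\omega)|\le C\tau^2(1+\omega^2)\,.
\]
Since $1-d_2(i\omega)\ge1+4\omega^2/\pi^2$, we can write $r=\tau^2(1-D_2)r_1$ with $\|r_1\|_*\le C$. By Step~2 there is $y$, supported in $I^{3\epsilon/4}$, with $L^\tau y=r_1$ on $I^{\epsilon/2}$ and $\|y\|_*+\|D_1y\|_*\le C$. We put
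\[
b^\tau=Pb^0+\tau^2(1-D_2)y\,.
\]
For $\tau<\epsilon/4$ this function is supported in $I^\epsilon$, and on $I$ we have $L^\tau b^\tau=\rho^\tau-Pe=\rho^\tau$. The estimates above give $\|b^\tau\|_*+\|D_1b^\tau\|_*\le C$ and the consistency inequality for $|\omega|\le\pi/\tau$. For the other $\omega$ that inequality follows from boundedness. Lemma~\ref{lem:L} is proved.

\subsection{The construction of the steering control}

\paragraph{Step 1: a decomposition of the Dirac mass}
We put
\[
\epsilon=\frac{T-T_0}{11}\,,\qquad t_j=(j-2)\epsilon\,,\qquad W_j=(t_j-T_0,t_j)\,,\quad0\le j\le n\,,
\]
where $n$ is the first index with $t_n\ge T_0+2\epsilon$. We assume $\tau_0<\epsilon$. Let
\[
I_0=W_0^\epsilon\,,\qquad I_j=W_{j-1}^\epsilon\cup W_j^\epsilon\quad(1\le j\le n)\,,\qquad I_{n+1}=W_n^\epsilon\,.
\]
Then $I_0\subset(-\infty,-\epsilon)$, $I_{n+1}\subset(\epsilon,+\infty)$ and $I_j\cap I_{j+1}=W_j^\epsilon$. We solve
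\begin{equation}\label{eq:bj}
Lb_j=-\check\nu\quad\mbox{on }I_j\,,\qquad0\le j\le n+1\,.
\end{equation}
Since $\nu$ is supported in $[-\tau,+\infty)$, we can take $b_0=\delta$ and $b_{n+1}=0$. For $1\le j\le n$ we take the consistent solutions of Lemma~\ref{lem:L}, supported in $I_j^\epsilon$.

By (\ref{eq:bj}) there is a distribution $c_j$ which equals $\Lambda b_j+\check\nu$ on $(-\infty,\sup I_j)$ and $\check\Lambda b_j$ on $(\inf I_j,+\infty)$. In particular $c_0=-D_1\delta+\check\nu$ and $c_{n+1}=\check\nu$. So the differences $\gamma_j=b_j-b_{j+1}$ and $\kappa_j=c_j-c_{j+1}$ satisfy
\begin{equation}\label{eq:partition}
\sum_{j=0}^n\gamma_j=\delta\,,\qquad\sum_{j=0}^n\kappa_j=-D_1\delta\,,
\end{equation}
and
\begin{equation}\label{eq:glue}
\kappa_j=\Lambda\gamma_j\ \mbox{ on }(-\infty,t_j+\epsilon)\,,\qquad\kappa_j=\check\Lambda\gamma_j\ \mbox{ on }(t_j-T_0-\epsilon,+\infty)\,.
\end{equation}
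The family $\gamma_j$ is consistent and supported in $W_j^{3\epsilon}$. By (\ref{eq:glue}), $\kappa_j$ is supported in $W_j^{4\epsilon}$ and has the form $\chi_1\Lambda\gamma_j+\chi_2\check\Lambda\gamma_j$ with fixed $\chi_1,\chi_2\in C_c^\infty(\R)$. Hence
\begin{equation}\label{eq:bounds}
|\hat\gamma_j|\le C\,,\qquad|\hat\kappa_j|\le C(1+\varpi)\,.
\end{equation}

We can now define the operators of the theorem:
\begin{equation}\label{eq:K}
K_j^\tau g=\cW\big(\check\gamma_j*g-\gamma_j*\check g\big)\qquad\mbox{on }(-T,0)\,.
\end{equation}
If $g$ is a control on $W_j$, then $q=\check\gamma_j*g-\gamma_j*\check g$ is odd and vanishes for $|t|>T_0+3\epsilon$. Its restriction to $t<0$ is a control on $(-T,0)$, and $\|K^\tau_j\|\le C$ by (\ref{eq:bounds}) and Lemma~\ref{lem:W}.

\paragraph{Step 2: the state reached by $K_j^\tau g$}
Let $v=S*Bg$ be the free wave generated by $g$. We prove that $K_j^\tau g$ steers (\ref{eq:scheme}) to
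\begin{equation}\label{eq:block}
\big(\langle\gamma_j,v\rangle,\langle\kappa_j,v\rangle\big)\,.
\end{equation}
In (\ref{eq:reduced}) we may use the whole odd function $q$ instead of its restriction to $t<0$. Indeed its values for $t>0$ do not contribute and, on the grid, $q(0)=0$. For $G=S_+$ and for $G=\Lambda S_+$ we have
\[
(G*Bq)(0)=\langle\check G,Bq\rangle=\big\langle\gamma_j*(\check G-G),Bg\big\rangle\,.
\]
For $G=S_+$, since $S$ is odd, this gives
\[
u(0)=-\langle\gamma_j*S,Bg\rangle=\langle\gamma_j,S*Bg\rangle=\langle\gamma_j,v\rangle\,.
\]
For $G=\Lambda S_+$ it gives
\[
(\Lambda u)(0)=\big\langle(\check\Lambda\gamma_j)*\check S_+-(\Lambda\gamma_j)*S_+\,,\,Bg\big\rangle\,.
\]
Only the values of the two convolutions on $W_j$ matter. As $S_+$ is supported in $[0,+\infty)$, (\ref{eq:glue}) lets us replace both $\check\Lambda\gamma_j$ and $\Lambda\gamma_j$ by $\kappa_j$. So $(\Lambda u)(0)=-\langle\kappa_j*S,Bg\rangle=\langle\kappa_j,v\rangle$, and (\ref{eq:block}) holds.

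\paragraph{Step 3: statement 1}
If $v$ is the free wave with state $z$, we denote the pair (\ref{eq:block}) by $Q_jz$. By (\ref{eq:partition}), $\sum_jQ_jz=(v(0),D_1v(0))=z$. So the control $\sum_jK_j^\tau g_j$ reaches
\[
\sum_jQ_jz_j=z+\sum_jQ_j(z_j-z)\,,
\]
and it remains to show that $\|Q_j\|\le C$ in $X$. By the spectral theorem it is sufficient to have, for $0\le\omega\le\pi/\tau$,
\begin{align*}
|\langle\gamma_j,\cos\omega t\rangle|&\le C\,,&|\langle\gamma_j,\sin\omega t\rangle|&\le\frac{C\varpi}{1+\varpi}\,,\\
|\langle\kappa_j,\cos\omega t\rangle|&\le C(1+\varpi)\,,&|\langle\kappa_j,\sin\omega t\rangle|&\le C\varpi\,.
\end{align*}
These follow from (\ref{eq:bounds}), except for the two on the right when $\varpi<1$. In that case $\omega$ is at distance at most $2\varpi$ from $0$ or from $\pi/\tau$, and at these two frequencies $\sin\omega t$ vanishes on $\TT$. The derivatives of $\hat\gamma_j$ and $\hat\kappa_j$ are the transforms of $-it\gamma_j$ and $-it\kappa_j$, so they satisfy (\ref{eq:bounds}) too by the cutoff property. The mean value theorem gives the missing inequalities.

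\paragraph{Step 4: statement 2}
We regard the distributions $\gamma_j^\tau$ and $a^\tau$ as distributions on $\R$ and put
\[
q^\tau=\sum_j\big(\check\gamma^\tau_j*g_j-\gamma_j^\tau*\check g_j\big)\in H^s(\R;U)\,.
\]
The series $f=\cW^0q^0$ converges in $H^s(-T,0;U)$. Its sum vanishes near $-T$, and $f(0)=q^0(0)=0$. So $f\in H^1_0(-T,0;U)$.

Since $\|K_j^\tau\|\le C$, it is sufficient to prove the estimate when $\tau>0$ and $g_j^\tau$ is the restriction of $g_j$ to $\TT$. Restriction to $\TT$ commutes with convolution by a measure carried by $\TT$. So the error at a point $t\in\TT\cap(-T,0)$ is
\[
\sum_{k\ge0}\frac{t^k}{k!}\,e_k(t)\,,\qquad e_k=(a^\tau)^{*k}*q^\tau-(a^0)^{*k}*q^0\,.
\]
Consistency of $a$ and $\gamma_j$ gives
\[
|\hat e_k(\omega)|\le C^{k+1}\min\{1,\tau^2(1+\omega^2)\}\sum_j|\hat g_j(\omega)|\,.
\]
We use the sampling inequality $\|e\|_\tau\le\|e\|_{L^2(\R)}+\tau\|e'\|_{L^2(\R)}$ and the bound
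\[
(1+\tau|\omega|)\min\{1,\tau^2(1+\omega^2)\}\le2\tau^s(1+\omega^2)^{s/2}\qquad(1\le s\le2)\,.
\]
We obtain $\|e_k\|_\tau\le C^{k+1}\tau^s\sum_j\|g_j\|_{H^s}$. Summing over $k$ completes the proof of Theorem~\ref{teo:formula}.

\section{\label{sec:cost}The proof of Theorem~\ref{teo:cost}}

For the first inequality we apply Theorem~\ref{teo:formula} with $(T_0+T)/2$ in place of $T_0$. For small $\tau$, each of its intervals contains an interval $(t-T_0,t)$ with $t\in\TT$. Let $v$ be the free wave with state $z$. An elastic control on $(-T_0,0)$ for the target $(v(t),D_1v(t))$, translated by $t$, generates $v$. By (\ref{eq:group}) it can be chosen with norm at most $C\,\cC_0(T_0)\|z\|_X$. Statement~1 of Theorem~\ref{teo:formula} then gives $\cC_M(T)\le C\,\cC_0(T_0)$.

For the second inequality we return to the notation of Section~\ref{sec:formula} and assume $\cC_M(T_0)<+\infty$. The control of minimal norm depends linearly on the target. So, by Lemma~\ref{lem:W}, to every $\eta\in H$ we can associate linearly a control $q$ on $(-T_0,0)$ such that $u=S_+*Bq$ satisfies
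\[
u(0)=0\,,\qquad(\Lambda u)(0)=\eta\,,\qquad\|q\|_\tau\le C\,\cC_M(T_0)\|\eta\|_H\,.
\]

\paragraph{Step 1: an elastic control which generates $\gamma_j*S\eta$}
Let $p$ be the solution of $D_1p=q$ which vanishes for $t\le-T_0$, and let $p_1=\Lambda p=q+\nu*p$. For a function $y$ we put $y^e(t)=y(-|t|)$. For every $\tau\ge0$ we have
\[
D_2(y^e)=(D_2y)^e-2D_1y(0)\,\delta\,.
\]
We apply this to $y=S_+*Bp$ and $y_1=S_+*Bp_1$, for which $D_1y=u$ and $D_1y_1=\Lambda u$. We get
\[
(D_2+A)y^e=Bp^e\,,\qquad(D_2+A)y_1^e=Bp_1^e-2\eta\,\delta\,.
\]
The functions $y^e$ and $y_1^e$ have compact support. Hence convolution with $S$ gives $S*Bp^e=0$ and $S*Bp_1^e=2S\eta$. It follows that
\[
g_j[\eta]=\tfrac12\big(\gamma_j*p_1^e-\kappa_j*p^e\big)
\]
generates $\gamma_j*S\eta$. The functions $p^e$, $D_1p^e=q-\check q$ and $p_1^e$ have norm at most $C\|q\|_\tau$. So (\ref{eq:bounds}) gives
\[
\|g_j[\eta]\|_\tau\le C\,\cC_M(T_0)\|\eta\|_H\,.
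\]

We check that $g_j[\eta]$ is supported in $W_j^{4\epsilon}$. To the left of this interval the convolutions use $p^e$ and $p_1^e$ only at negative times, so that there
\[
2g_j[\eta]=(\Lambda\gamma_j-\kappa_j)*p\,.
\]
By (\ref{eq:glue}) the last convolution is zero for $t<t_j+\epsilon-T_0$. In the same way, to the right of $W_j^{4\epsilon}$ we have $2g_j[\eta]=(\check\Lambda\gamma_j-\kappa_j)*\check p$, and this convolution is zero for $t>t_j-\epsilon$.

\paragraph{Step 2: an elastic control which generates any free wave}
Let $v$ be the free wave with state $z\in X$. Fix a smooth function $\chi$ equal to $0$ for $t\le-\epsilon$ and to $1$ for $t\ge0$, and let $\chi_j(t)=\chi(t+t_j+5\epsilon)$. The function
\[
F_j=(D_2+A)(\chi_jv)=2D_1\chi_j\,D_1v+D_2\chi_j\,\frac{v(\cdot+\tau)+v(\cdot-\tau)}2
\]
is supported in $[-t_j-6\epsilon-\tau,-t_j-5\epsilon+\tau]$, and $\|F_j(t)\|_H\le C\|z\|_X$ by (\ref{eq:group}). Since $S_+*F_j=\chi_jv$, we have $S*F_j=v$. We put
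\[
g=\sum_j\int_\TT g_j[F_j(s)](\cdot-s)\ZD s\,.
\]
This control is supported in $[-T_0-10\epsilon-\tau,-\epsilon+\tau]\subset(-T,0)$, and its norm is at most $C\,\cC_M(T_0)\|z\|_X$. By (\ref{eq:partition}) it generates
\[
\sum_j\gamma_j*S*F_j=\sum_j\gamma_j*v=v\,.
\]
So it steers the elastic system to $z$, and $\cC_0(T)\le C\,\cC_M(T_0)$. The last assertion of the theorem follows because $T-T_0>0$ is arbitrary.

\section{\label{sec:string}The proof of Theorem~\ref{teo:string}}

The grid functions $\Phi_k=\sqrt{2/\pi}\,\sin kx$, $0<k<N$, are orthonormal for $|\cdot|_h$. We have
\[
A\Phi_k=\frac4{h^2}\sin^2\frac{kh}2\,\Phi_k\,,\qquad Bf=\sqrt{2/\pi}\,f\sum_k\varpi_k\Phi_k\,,\qquad\varpi_k=\frac{\sin kh}h\ge\frac2\pi\,.
\]
Since $\tau=h$, the frequency of $\Phi_k$ is $\omega=k$ and $\cA\Phi_k=\varpi_k\Phi_k$. So $\|(\xi,\eta)\|^2_X$ is uniformly equivalent to $\sum_k(\xi_k^2+\eta_k^2/\varpi_k^2)$, where $\xi_k$ and $\eta_k$ are the coefficients in the basis $\{\Phi_k\}$.

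\paragraph{Step 1: uniform controllability}
We fix $T_0\in(2\pi,T)$. The elastic moment problem is
\[
\xi_k=-\sqrt{2/\pi}\int_\TT g(t)\sin kt\ZD t\,,\qquad\frac{\eta_k}{\varpi_k}=\sqrt{2/\pi}\int_\TT g(t)\cos kt\ZD t\,.
\]
The functions $\sin kt$ and $\cos kt$, $0<k<N$, are orthogonal with squared norm $\pi$ on the points $-h,-2h,\dots,-2Nh$. Hence $\cC_0(T_0)$ is bounded, and Theorem~\ref{teo:cost} gives statement~1.

\paragraph{Step 2: the order of convergence}
We extend $\xi$ and $\eta$ to odd $2\pi$-periodic functions and put $F(t)=-\frac12\xi(t)-\frac12\int_0^t\eta$. This function is periodic and locally of class $H^s$. The free wave with state $(\xi,\eta)$ is $v(x,t)=F(t-x)-F(t+x)$.

As $T_0>2\pi$, there are $\chi_j\in C_c^\infty(W_j)$ with $\sum_{k\in\mathbb Z}\chi_j(t+2k\pi)=1$. Let $g_j=\chi_jF$. The solution of the elastic string with this control is
\[
u(x,t)=\sum_{k\ge0}g_j(t-x-2k\pi)-\sum_{k\ge1}g_j(t+x-2k\pi)\,,
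\]
and it equals $v$ for large $t$. So $g_j$ generates $v$.

Since $\tau=h$, the restriction of $u$ to the grid solves the elastic scheme. Hence the restriction $g_j^h$ of $g_j$ generates the restriction of $v$. By d'Alembert's formula, the state of this discrete free wave is the discrete target in the theorem. Theorem~\ref{teo:formula} now gives statement~2, with $f=\sum_jK^0_jg_j$ and $f_h=\sum_jK_j^hg_j^h$.

\paragraph{Step 3: the rectangle rule}
Let $c=1+hM(0)/2$, so that $1/2<c<1$ for small $h$. The rectangle rule replaces $\delta+M_\tau$ by $c\,\delta+M_\tau$. The new scheme is therefore (\ref{eq:scheme}) with the data $cA$, $cB$ and the kernel $M/c$. These kernels are bounded in $H^2$, and the norms of $X$ defined by $A$ and by $cA$ differ by a factor at most $C/h$. By the second inequality of Theorem~\ref{teo:cost}, it is sufficient to prove that the elastic cost for $cA$, $cB$ in time $T+1$ grows faster than every power of $1/h$.

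We fix an integer $J\ge2$. For $1\le j\le J$, the frequency $\omega_j$ of $\Phi_{N-j}$ is now given by
\[
\sin\frac{h\omega_j}2=\sqrt c\,\cos\frac{jh}2\,.
\]
The right sides differ by at most $J^2h^2$, and on $[0,\sqrt c\,]$ the derivative of $\arcsin$ is at most $(1-c)^{-1/2}=(h|M(0)|/2)^{-1/2}$. So $|\omega_j-\omega_1|\le C_Jh^{1/2}$, with $C_J$ independent of $h$. We choose real numbers $p_j$ with $\sum p_j^2=1$ and $\sum_jp_j(\omega_j-\omega_1)^k=0$ for $0\le k\le J-2$. By Taylor's formula in $\omega$,
\[
\Big|\sum_jp_j\cos\omega_jt\Big|\le C_Jh^{(J-1)/2}\qquad(|t|\le T+1)\,.
\]
The target $\xi=0$, $\eta=\sum_jp_j\varpi_{N-j}\Phi_{N-j}$ has norm $1$. An elastic control $g$ which reaches it satisfies $p_j=c\sqrt{2/\pi}\int_\TT g(t)\cos\omega_jt\ZD t$. We multiply by $p_j$ and sum, and we find
\[
1\le C_Jh^{(J-1)/2}\|g\|_h\,.
\]
Since $J$ is arbitrary, statement~3 follows and Theorem~\ref{teo:string} is proved.

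\medskip

\noindent{\bf Remark:}
Theorems~\ref{teo:formula} and~\ref{teo:cost} also cover the implicit schemes of Newmark type
\[
(1+\vartheta\tau^2A)D_2w+(Aw-Bf)+M_\tau*(Aw-Bf)=0\,,\qquad\vartheta\ge1/4\,,
\]
for bounded $A$ and $B$, with no relation between the time step and the mesh. Indeed, this is (\ref{eq:scheme}) with $A$ and $B$ multiplied by $(1+\vartheta\tau^2A)^{-1}$, and then the stability condition is automatic.

Two limitations should be noted. The controls (\ref{eq:K}) need not have minimal norm: for the discrete controls of minimal norm Theorem~\ref{teo:cost} gives uniform bounds, but we do not prove a rate of convergence. Also, the operators $K_j^\tau$ come from scalar equations in the time variable, which are the same for all bodies with the same kernel, and our estimates assume that these equations are solved exactly.

\begin{thebibliography}{99}

\bibitem{BFMO} E. Burman, A. Feizmohammadi, A. M\"unch, L. Oksanen, Spacetime finite element methods for control problems subject to the wave equation, arXiv:2109.07890.

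\bibitem{CMT} N. C\^{\i}ndea, S. Micu, M. Tucsnak, An approximation method for exact controls of vibrating systems, \emph{SIAM J. Control Optim.} 49 (2011) 1283--1305.

\bibitem{EZsmooth} S. Ervedoza, E. Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010) 1375--1401.

\bibitem{EZbook} S. Ervedoza, E. Zuazua, \emph{Numerical Approximation of Exact Controls for Waves}, Springer, New York, 2013.

\bibitem{EZtrans} S. Ervedoza, E. Zuazua, Transmutation techniques and observability for time-discrete approximation schemes of conservative systems, \emph{Numer. Math.} 130 (2015) 425--466.

\bibitem{Haraux} A. Haraux, S\'eries lacunaires et contr\^ole semi-interne des vibrations d'une plaque rectangulaire, \emph{J. Math. Pures Appl.} 68 (1989) 457--465.

\bibitem{IZ} J. A. Infante, E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, \emph{M2AN Math. Model. Numer. Anal.} 33 (1999) 407--438.

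\bibitem{Miller} L. Miller, The control transmutation method and the cost of fast controls, \emph{SIAM J. Control Optim.} 45 (2006) 762--772.

\bibitem{NZ} M. Negreanu, E. Zuazua, Uniform boundary controllability of a discrete 1-D wave equation, \emph{Systems Control Lett.} 48 (2003) 261--279.

\bibitem{Pbook} L. Pandolfi, \emph{Distributed Systems with Persistent Memory. Control and Moment Problems}, Springer, Cham, 2014.

\bibitem{Psharp} L. Pandolfi, Sharp control time for viscoelastic bodies, \emph{J. Integral Equations Appl.} 27 (2015) 103--136.

\bibitem{Psmooth} L. Pandolfi, Controllability and lack of controllability with smooth controls in viscoelasticity via moment methods, arXiv:1709.04414.

\bibitem{Psurvey} L. Pandolfi, Linear systems with persistent memory: an overview of the bibliography on controllability, arXiv:1804.01865.

\bibitem{PT} L. Pandolfi, D. Triulzi, Regularity of the steering control for systems with persistent memory, \emph{Appl. Math. Lett.} 51 (2016) 34--40.

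\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, Basel, 1993.

\bibitem{Xu1} D. Xu, Boundary observability of semi-discrete second-order integro-differential equations derived from piecewise Hermite cubic orthogonal spline collocation method, \emph{Appl. Math. Optim.} 77 (2018).

\bibitem{Xu2} D. Xu, On the observability of time discrete integro-differential systems, \emph{Appl. Math. Optim.} 83 (2021).

\bibitem{Z2d} E. Zuazua, Boundary observability for the finite-difference space semi-discretizations of the 2-D wave equation in the square, \emph{J. Math. Pures Appl.} 78 (1999) 523--563.

\end{thebibliography}

\end{document}
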